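# Sharp Regret Bounds for Thompson Sampling in Finite-Horizon Markov Decision Processes with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) with a joint Gaussian process (GP) model of rewards and transitions is a natural approach to episodic reinforcement learning. For deterministic dynamics, Bayrooti et al. (2025) state a regret bound of $\tilde O(\sqrt{KH\Gamma(KH)})$ over $K$ episodes of horizon $H$, where $\Gamma$ is the information gain. They assume that value functions have bounded gradients and Hessians. We prove a high-probability bound that gives faster rates and needs neither assumption. With the gradient bound alone, the regret in input dimension $D$ is $\tilde O(HK^{(1-\nu/D)_+})$ for Matérn-$\nu$ kernels and $O(H\sqrt{\log K})$ for the radial basis function (RBF) kernel. With no assumption on value functions, the RBF regret is $\tilde O(H^{D+1})$, although trajectories may separate exponentially fast. Lower bounds show that the general bound is tight, up to logarithms, among priors of the same complexity. We also determine the price of confidence $1-\delta$. It is polynomial in $1/\delta$ for ordinary TS, and logarithmic if the agent follows the best of $\lceil1/\delta\rceil$ posterior samples.

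## 1 Introduction

An agent controlling an unknown system must learn the dynamics while it collects reward. Thompson sampling (Thompson, 1933; Strens, 2000) does so by drawing a model from the posterior and acting optimally in it for one episode. Gaussian processes make this possible in continuous spaces, and a multi-output GP lets rewards and transitions share information.

Bayrooti et al. (2025) study this algorithm, which they call RL-GPS, in Markov decision processes (MDPs) with deterministic transitions and exact observations. Write $T=KH$, and let $d$ be the number of GP outputs. Their Theorem 2 states that, with probability $1-\delta$,
$$
\mathrm{Regret}(T)=O\big(\log(Td/\delta)\sqrt{T\Gamma(T)}\big),\tag{1}
$$
provided the value functions have bounded first and second derivatives.

This leaves three questions. First, (1) is a rate for noisy observations, and exact observations should allow a better one. Second, maximizing over actions creates kinks in value functions, and unstable dynamics make their slopes exponential in $H$. One would therefore like a guarantee that assumes nothing about them. Third, Takeno and Iwazaki (2026a) showed for noisy bandits that TS cannot have the dependence on $\delta$ stated in (1), so the correct dependence needs to be found. We answer all three questions with one upper bound and three lower bounds.

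### 1.1 Contributions

Theorem 2 bounds the regret in terms of a sequence of *widths* of the kernel and a modulus of continuity for Bellman backups. A valid modulus can be derived from the prior alone, and the algorithm need not know it. The table gives the resulting rates for single-sample RL-GPS at fixed $\delta$, up to logarithmic factors.

| Base kernel | Rate stated in (1) | This work, gradient bound $L$ only | This work, no assumption on values |
|---|---|---|---|
| RBF | $\sqrt T$ | $LH$ | $H^{D+1}$ |
| Matérn, $\nu>1$ | $T^{\frac{\nu+D}{2\nu+D}}$ | $LHK^{(1-\nu/D)_+}$ | $(C\log K)^{H/2}K^{(1-\nu/D)_+}$ |
| Matérn, $\nu\le1$ | none given | $LHK^{1-\nu/D}$ | $K^{1-\nu^H/D+o(1)}$ for fixed $H$ |

For $D=3$ and $\nu=5/2$, a case in the experiments of Bayrooti et al., the exponent of $K$ falls from $11/16$ to $1/6$.

Theorem 3 gives a matching lower bound for the widths of every scalar kernel and for every modulus. Theorem 4 shows that the three regimes in the last column are real. For suitable zero-mean priors with the same widths and path regularity, no algorithm avoids the power $H^{D+1}$, an exponential dependence on $H$, or the exponent $1-\nu^H/D$, respectively.

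Theorem 2 also covers an agent that follows the most optimistic of $M$ samples. Up to logarithms, $M$ and $\delta$ enter only through $\min\{1,M\delta\}$, and Theorem 5 shows that this dependence is tight. With $M=\lceil1/\delta\rceil$ we obtain a valid form of (1) for general kernels, with the square root of its logarithmic factor, even under noise.

### 1.2 Related work

**RL with TS.** Russo and Van Roy (2014) and Osband et al. (2013) bound expected regret using the fact that the sampled and true models have the same posterior law. Chowdhury and Gopalan (2019) treat GP models with Lipschitz values. Flynn et al. (2026) prove expected regret $\tilde O(H\sqrt{T\Gamma(T)})$ without smooth values, in a model with Gaussian transition noise. That result does not cover deterministic systems. On compact state spaces, Theorem 2 recovers its leading term with high probability.

Takeno and Iwazaki (2026a) prove a bound of $\tilde O(\sqrt{T\Gamma(T)/\delta})$ for noisy bandits, which Corollary 1 extends to MDPs. They also ask whether variance inflation could repair (1). Appendix E shows that it does not in our model. Drawing several samples to gain optimism is an established idea (Asmuth et al., 2009; Agrawal and Jia, 2017).

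**Noise-free GP bandits.** Iwazaki (2025) bounds posterior deviations along arbitrary noise-free query sequences and obtains nearly optimal regret for GP-UCB. Takeno and Iwazaki (2026b) treat batches, and Wang et al. (2026) treat the simple regret of TS for a fixed objective. Sharp bounds on these deviations come from approximation theory (DeVore et al., 2013; Wenzel et al., 2023; Vázquez and Petit, 2026). Our Lemmas 2 and 3 adapt these tools. None of these works involves dynamics.

**Episodic MDPs.** Wen and Van Roy (2017) and Ni et al. (2019) study deterministic systems under eluder-dimension and Lipschitz conditions, respectively. For kernel dynamics, Kakade et al. (2020) obtain polynomial dependence on $H$ through the smoothing effect of Gaussian noise. The bound of Curi et al. (2020) does not use smoothing and is exponential in $H$.

## 2 Problem formulation

Let $\mathcal S\subset\mathbb R^{d_S}$ be compact and convex, with Euclidean projection $\Pi$. Let $\mathcal A\subset\mathbb R^{d_A}$ be compact, and put $\mathcal Z=\mathcal S\times\mathcal A$ and $d=d_S+1$. A *model* is a continuous map $g=(g_R,g_S):\mathcal Z\to\mathbb R^d$. The true model is $f$.

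At $z=(s,a)$ the agent observes $y=f(z)+\lambda\varepsilon$, where $\varepsilon$ is a fresh standard Gaussian vector. It receives reward $y_R$ and moves to $\Pi y_S$. Our main case is $\lambda=0$, the deterministic MDP of Bayrooti et al. The projection keeps Gaussian outputs inside $\mathcal S$ (see also Remark 2).

The optimal values of a model $g$ are defined by $V^g_{H+1}=0$ and
$$
J_h^g(y)=y_R+\mathbb E\,V^g_{h+1}\big(\Pi(y_S+\lambda\varepsilon_S)\big),\qquad V_h^g(s)=\max_{a}J_h^g(g(s,a)).
$$
A policy is *greedy for $g$* if it attains these maxima, with ties broken measurably. Write $V^\pi_h$ for the value of a policy $\pi$ in the true model. If the agent plays $\pi_k$ in episode $k$, then
$$
\mathrm{Regret}(T)=\sum_{k=1}^K\big(V_1^f(s_{1,k})-V_1^{\pi_k}(s_{1,k})\big).
$$
The initial state $s_{1,k}$ may be any function of the observed history and independent randomness.

**Gaussian process modeling.** Under a GP prior, the posterior after observations at a list of inputs $X$ is given by Gaussian conditioning, with a pseudo-inverse when $\lambda=0$. Let $\sigma^2(z\mid X)$ be the trace of the posterior covariance of $f(z)$. It does not depend on the observed values. It decreases when inputs are added and increases with $\lambda$.

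A *batch* is a list $Z=(z_1,\dots,z_H)$ of inputs. We set
$$
\bar\sigma^2(Z\mid X)=\frac1H\sum_{h=1}^H\sigma^2(z_h\mid X).
$$

**Definition 1 (Widths).** The $n$th width of the prior is
$$
w_n=\sup_{Z_1,\dots,Z_n}\ \min_{i\le n}\ \bar\sigma(Z_i\mid Z_1,\dots,Z_{i-1}).
$$

For $\bar\lambda>0$, the information gain is $\Gamma_{\bar\lambda}(T)=\sup\frac12\log\det(\mathbf I+\bar\lambda^{-2}\mathbf K_T)$. The supremum is over the block kernel matrices $\mathbf K_T$ of $T$ inputs.

## 3 Reinforcement learning with GP sampling

**Assumption 1.** The true model satisfies $f\sim\mathrm{GP}(\mu_0,\mathsf k)$, with known continuous mean, known matrix-valued kernel and continuous paths. There are $R>0$ and $\kappa\ge1$ such that $\operatorname{tr}\mathsf k(z,z)\le(R/e)^2$ for all $z$. Moreover, for $0<r\le R/e$, the set $\mathcal Z$ is covered by at most $(R/r)^\kappa$ balls of radius $r$ in the pseudometric $\big(\operatorname{tr}\operatorname{Cov}(f(z)-f(z'))\big)^{1/2}$.

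**Remark 1.** Every Hölder continuous kernel qualifies. This includes the linear model of coregionalization (LMC) $\mathsf k=\mathbf A\mathsf k_0$, where $\mathbf A\succeq0$ and $\mathsf k_0$ is an RBF or Matérn kernel.

**Algorithm 1 (RL-GPS with $M$ samples).** In each episode $k=1,\dots,K$:

1. Observe $s_{1,k}$.
2. Draw $g_k^1,\dots,g_k^M$ independently from the posterior.
3. Let $g_k$ be a sample with the largest value $V_1^{g_k^i}(s_{1,k})$.
4. Follow the greedy policy $\pi_k$ of $g_k$ for $H$ steps, then update the posterior.

The case $M=1$ is RL-GPS. The posterior is always the true conditional law of $f$. Appendix E shows that this matters: applying the noisy-data formulas to exact data can give linear regret.

## 4 Analysis

Fix $\delta\in(0,1)$ and define
$$
p=\frac{\delta}{4K(M+1)},\qquad \ell=\log\frac1p,\qquad \eta=\min\{1,M\delta\},\qquad N=\lceil\eta K\rceil,
$$
$$
\psi(r)=r\sqrt{\ell+\kappa\log(Rd/r)}\quad(0<r\le R/e),\qquad\psi(0)=0.
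$$
The function $t\mapsto\psi(\sqrt t)^2$ has a positive, decreasing derivative. Hence $t\mapsto\psi(\sqrt t)$ is increasing and concave. Unless called absolute, the constants $c,C>0$ may depend on the prior, but not on $K,H,M,\delta$.

### 4.1 Confidence intervals

Model errors can be amplified exponentially, so we use a confidence band with no additive discretization error.

**Theorem 1.** There is an absolute constant $C_0\ge1$ with the following property. Under Assumption 1, let $g$ be drawn from the posterior given inputs $X$, and let $\mu$ be its mean. With probability at least $1-p$,
$$
\|g(z)-\mu(z)\|\le C_0\,\psi(\sigma(z\mid X))\quad\text{for all }z\in\mathcal Z.
$$

Appendix A proves this by standard chaining on the sublevel sets of the posterior variance.

### 4.2 Performance analysis of RL-GPS

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive and satisfies $\omega(tr)\le t\omega(r)$ for $t\ge1$.

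**Definition 2.** A number $B>0$ and a modulus $\omega$ are *admissible* if there is a measurable set $\mathcal G$ of models with $\Pr(f\notin\mathcal G)\le p$ such that, for all $g,g'\in\mathcal G$ and all $z,h$,
$$
|g_R(z)|\le B,\qquad \big|J_h^g(g(z))-J_h^g(g'(z))\big|\le\omega\big(\|g(z)-g'(z)\|\big).
$$

**Lemma 1.** Let $B=C\sqrt\ell\ge1$ with $C$ large enough. Then $(B,\omega)$ is admissible in each of the following cases.

- **(a)** With probability at least $1-p/2$, every $V_h^f$ is $u_G$-Lipschitz, and $\omega(r)=(1+u_G)r$.
- **(b)** The mean and the paths of $f$ are $\alpha$-Hölder for some $\alpha\in(0,1]$, and $\omega=\sum_{j=0}^{H-1}\varphi^{\circ j}$. Here $\varphi^{\circ j}$ is the $j$th iterate of $\varphi(r)=Br^\alpha$.
- **(c)** $\lambda>0$ and $\omega(r)=(1+HB/\lambda)r$.

Case (a) weakens the smoothness assumption behind (1). Cases (b) and (c) assume nothing about value functions.

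**Theorem 2.** Let Assumption 1 hold and let $(B,\omega)$ be admissible. With probability at least $1-\delta$, Algorithm 1 satisfies
$$
\mathrm{Regret}(T)\le\frac{CH}{\eta}\sum_{n=1}^{\lceil\eta K\rceil}\min\big\{B,\ \omega(\psi(w_n))\big\}+CHB\log(4/\delta)\,\mathbf 1\{\lambda>0\},
$$
where $C$ is an absolute constant.

Our first corollary compares this with (1) for an arbitrary kernel.

**Corollary 1.** Suppose $\omega(r)=Lr$, and put $\beta=\sqrt{\ell+\kappa\log(edT)}$. With probability at least $1-\delta$, for every positive $\bar\lambda\ge\lambda$,
$$
\mathrm{Regret}(T)\le CL\beta\Big(\bar\lambda\sqrt{T\Gamma_{\bar\lambda}(T)/\eta}+R\Big)+\frac{CHB}{\eta}\big(\Gamma_{\bar\lambda}(T)+\log(4/\delta)\big),
$$
where $C$ is an absolute constant.

For $M=\lceil1/\delta\rceil$, the leading term has order $\sqrt{T\Gamma(T)\log(Td/\delta)}$. The last term contains the cost of updating once per episode, which also appears in the delayed-update lemma of Bayrooti et al.

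For $\lambda=0$ the widths give much faster rates. We distinguish two kinds of prior.

- A prior has *RBF type $D$* if $w_n\le C\exp(-cn^{1/D}\log n)$ and its mean and paths are Lipschitz.
- It has *Matérn type $(\nu,D)$* if $w_n\le Cn^{-\nu/D}$ and its mean and paths are Lipschitz (for $\nu>1$) or Hölder of every order below $\nu$ (for $\nu\le1$).

By Lemma 3 below and the standard path regularity of these kernels, the LMC priors of Remark 1 with Lipschitz mean have these types, with $D=d_S+d_A$.

**Corollary 2.** Let $\lambda=0$ and $S=\eta^{-1}\sum_{n\le N}n^{-\nu/D}$. Each of the following holds with probability at least $1-\delta$.

1. Under the condition of Lemma 1(a), put $L=1+u_G$. The regret is at most $CLH\sqrt\ell/\eta$ for RBF type and $CLH\sqrt\ell\,S$ for Matérn type.
2. With no condition on value functions, a prior of RBF type gives
$$
\mathrm{Regret}(T)\le\frac{C\sqrt\ell\,(\log\ell)^D}{\eta}\cdot\frac{H^{D+1}}{\log^D(eH)}.
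$$
3. With no condition on value functions, a prior of Matérn type gives regret at most $(C\ell)^{H/2}S$ if $\nu>1$. If $\nu\le1$, the regret is $O(K^{1-\nu^H/D+\epsilon})$ for fixed $H,M,\delta$ and $\epsilon>0$.

Lemma 1 and both corollaries are proved in Appendix B.

**Remark 2.** For $\lambda=0$, Theorem 2 also applies to unprojected dynamics on $\mathbb R^{d_S}$. Take a ball $\mathcal S$ that contains the initial states and satisfies $f_S(\mathcal S\times\mathcal A)\subset\mathcal S$ with probability at least $1-p$. Outside a further event of probability $\delta/4$, neither $f$ nor any sample activates the projection, so the projected and unprojected runs coincide. The widths are then computed on this ball. Flynn et al. (2026) use a similar localization.

### 4.3 Proof of Theorem 2

Let $\mathcal F_k$ be generated by the observations and samples of earlier episodes together with $s_{1,k}$. Put $g_k^0=f$. Given $\mathcal F_k$, the models $g_k^0,\dots,g_k^M$ are independent and identically distributed. In particular, each has the prior as its marginal law. Let $\mathcal F_k^+$ be generated by $\mathcal F_k$ and these models.

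Let $E_k$ be the event that all $M+1$ models lie in $\mathcal G$ and satisfy the band of Theorem 1. This event is symmetric in the models, and
$$
\Pr\Big(\bigcup_kE_k^c\Big)\le2K(M+1)p=\delta/2.\tag{2}
$$

**Step 1: Regret decomposition.** Put $v_k^i=V_1^{g_k^i}(s_{1,k})$ and $\hat v_k=\max_{i\ge1}v_k^i$. The regret of episode $k$ is $P_k+U_k$, where
$$
P_k=v_k^0-\hat v_k,\qquad U_k=\hat v_k-V_1^{\pi_k}(s_{1,k}).
$$
Thus $P_k$ measures the pessimism of the chosen model, and $U_k$ measures how much it overestimates its own policy.

**Step 2: Bounding the overestimate.** Let $Z_k$ be the batch visited in episode $k$. Define
$$
\bar\sigma_k=\bar\sigma(Z_k\mid Z_1,\dots,Z_{k-1}),\qquad X_k=6C_0H\min\{B,\omega(\psi(\bar\sigma_k))\}.
$$
We claim that
$$
U_k\le\bar X_k:=\mathbb E[X_k\mid\mathcal F_k^+]\quad\text{on }E_k.\tag{3}
$$

Condition on $\mathcal F_k^+$ and suppose $E_k$ holds. Write $g=g_k$, and let $z_h=(s_h,a_h)$ be the visited inputs. Put
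$$
\Delta_h=V_h^g(s_h)-V_h^{\pi_k}(s_h),\qquad e_h=\omega(\|g(z_h)-f(z_h)\|).
$$
Since $\pi_k$ is greedy for $g$,
$$
\Delta_h=J_h^g(g(z_h))-J_h^g(f(z_h))+\mathbb E[\Delta_{h+1}\mid z_1,\dots,z_h]\le e_h+\mathbb E[\Delta_{h+1}\mid z_1,\dots,z_h].
$$
Let $\tau$ be the first $h$ with $e_1+\dots+e_h>HB$, or $H+1$ if there is none. We have $\Delta_h\le2HB$ and $\Delta_{H+1}=0$. Optional stopping gives
$$
U_k=\Delta_1\le\mathbb E\Big[\sum_{h<\tau}e_h+\Delta_\tau\Big]\le3\,\mathbb E\min\Big\{HB,\sum_{h=1}^He_h\Big\}.
$$
The bands for $f$ and $g$ give $e_h\le2C_0\,\omega\big(\psi(\sigma(z_h\mid Z_1,\dots,Z_{k-1}))\big)$. The function $t\mapsto\omega(\psi(\sqrt t))$ is concave, so $\sum_he_h\le2C_0H\omega(\psi(\bar\sigma_k))$. This proves (3).

**Step 3: Bounding the pessimism.** We show that, for every $\epsilon\ge0$,
$$
\mathbb E\big[\mathbf 1_{E_k}(P_k-\epsilon)_+\big]\le\frac1M\,\mathbb E(X_k-\epsilon)_+.\tag{4}
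$$
For $0\le i\le M$, set
$$
G_i=\mathbf 1_{E_k}\Big(v_k^i-\max_{0\le j\le M,\ j\ne i}v_k^j-\epsilon\Big)_+.
$$
By exchangeability, all $G_i$ have the same expectation, and $\mathbb EG_0$ is the left side of (4). At most one $G_i$ is nonzero. If its index is $i\ge1$, then $v_k^i=\hat v_k$. Since $v_k^0\ge V_1^{\pi_k}(s_{1,k})$, it follows that
$$
\sum_{i=1}^MG_i\le\mathbf 1_{E_k}(\hat v_k-v_k^0-\epsilon)_+\le\mathbf 1_{E_k}(U_k-\epsilon)_+\le(\bar X_k-\epsilon)_+.
$$
Taking expectations and applying Jensen's inequality proves (4).

**Step 4: Bounding cumulative regret.** Put
$$
x_n=6C_0H\min\{B,\omega(\psi(w_n))\},\qquad W=\sum_{n\le N}x_n,\qquad\epsilon=x_N.
$$
By Lemma 2(i) below, $x_n$ is nonincreasing, and on every run the $n$th largest of $X_1,\dots,X_K$ is at most $x_n$. Since $K/N\le1/\eta$,
$$
\sum_kX_k\le\frac W\eta,\qquad K\epsilon\le\frac W\eta,\qquad\sum_k(X_k-\epsilon)_+\le W.
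$$
By (4) and Markov's inequality, with probability at least $1-\delta/4$,
$$
\sum_k\mathbf 1_{E_k}P_k\le K\epsilon+\frac{4W}{M\delta}\le\frac{5W}\eta.\tag{5}
$$

If $\lambda=0$, then $\bar X_k=X_k$, so $\sum_k\bar X_k\le W/\eta$. If $\lambda>0$, we may assume $x_1>0$. Since $0\le X_k\le x_1$, convexity gives
$$
\mathbb E[e^{-X_k/x_1}\mid\mathcal F_k^+]\le1-(1-e^{-1})\bar X_k/x_1\le e^{-\bar X_k/(2x_1)}.
$$
Hence $\exp\big(\sum_k(\bar X_k/2-X_k)/x_1\big)$ has mean at most one. With probability at least $1-\delta/4$, therefore,
$$
\sum_k\bar X_k\le2W/\eta+2x_1\log(4/\delta).
$$
Combining the bound on $\sum_k\bar X_k$ with (2), (3) and (5) proves the theorem. ∎

### 4.4 Potential lemmas for multi-output GPs

**Lemma 2.**

1. The widths are nonincreasing. For any batches $Z_1,\dots,Z_K$, the $n$th largest of the numbers $\bar\sigma(Z_k\mid Z_1,\dots,Z_{k-1})$ is at most $w_n$.
2. If $\lambda=0$, then $w_n=\sup_{z_1,\dots,z_n}\min_i\sigma(z_i\mid z_1,\dots,z_{i-1})$, which does not depend on $H$.
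3. Let $\bar\lambda\ge\lambda$ be positive and put $\Gamma=\Gamma_{\bar\lambda}(T)$. If $2\Gamma\le n\le K$, then $w_n\le2\bar\lambda\sqrt{\Gamma/(nH)}$.

We refer to these parts as (i)–(iii).

**Lemma 3.** Let $\lambda=0$. On $[0,1]^D$, the scalar Matérn-$\nu$ kernel has $cn^{-\nu/D}\le w_n\le Cn^{-\nu/D}$. The scalar RBF kernel has
$$
c\exp(-Cn^{1/D}\log n)\le w_n\le C\exp(-cn^{1/D}\log n).
$$

By rescaling, the upper bounds hold on every compact subset of $\mathbb R^D$. For $\lambda=0$, the LMC posterior covariance is $\mathbf A$ times the scalar one, so its widths are multiplied by $\sqrt{\operatorname{tr}\mathbf A}$. Both lemmas are proved in Appendix C.

## 5 Lower bounds

Throughout this section, $\lambda=0$ and $\bar\omega=\min\{B,\omega\}$. Let $\mathsf k_0$ be any scalar kernel on $[0,1]^D$ that satisfies Assumption 1, and let $w_n^0$ be its widths. All priors below satisfy Assumption 1. The proofs are in Appendix D.

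**Kernel complexity.** The widths and the modulus determine the worst-case regret.

**Theorem 3.** For every $B$ and $\omega$, there is a prior with widths $w_n^0$ for which $(B,\omega)$ is admissible and the following holds. For $H\ge3$ and $n\le K$, there is a fixed sequence of initial states on which every algorithm satisfies, with probability at least $3/4$,
$$
\mathrm{Regret}(T)\ge\tfrac1{40}(H-2)\,n\,\bar\omega(w_n^0).
$$

Every nonnegative sequence satisfies $\sum_{n\le K}a_n\le(1+\log K)\max_{n\le K}na_n$. So, at fixed $\delta$, Theorem 2 is tight up to this logarithm and the replacement of $w_n$ by $\psi(w_n)$.

**Horizon.** The next prior has mean zero and does not depend on $H$ or $K$.

**Theorem 4.** Let $\alpha\in(0,1]$ and $\chi(r)=\min\{1,2r^\alpha\}$. There is a zero-mean prior with $w_{n+1}\le w_n^0$ whose paths are $\alpha'$-Hölder whenever $\alpha'\le\alpha$ and the paths of $\mathrm{GP}(0,\mathsf k_0)$ are. For $H\ge2$ and $n\le K$, there is a fixed sequence of initial states on which every algorithm satisfies, with probability at least $1/100$,
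$$
\mathrm{Regret}(T)\ge\frac n2\sum_{j=1}^{H-1}\chi^{\circ j}(w_n^0/20).
$$
In particular, there are zero-mean priors:

- of RBF type $D$, with regret at least $cH\min\{K,(H/\log H)^D\}$ for all large $H$;
- of Matérn type $(\nu,D)$ with $\nu>1$, with regret at least $cH\min\{K,2^{DH/(2\nu)}\}$ for all large $H$;
- of Matérn type $(\nu,D)$ with $\nu\le1$, with regret at least $cK^{1-\nu^H/D}$.

**Confidence.** The dependence on $\eta$ is also necessary.

**Theorem 5.** Let $H\ge3$, $\delta\le10^{-3}$ and $M\delta\le1/200$. For all $n\ge1$, $w>0$, $B$ and $\omega$, there is a prior with $w_1=\dots=w_n=w$ and $w_{n+1}=0$ for which $(B,\omega)$ is admissible and Algorithm 1 satisfies, with probability greater than $\delta$,
$$
\mathrm{Regret}(T)\ge\frac{cH\bar\omega(w)}{\sqrt{\log(n/\delta)}}\min\Big\{K,\frac n{M\delta}\Big\}.
$$
Here $c$ is absolute. The same holds under any other rule for choosing among the $M$ samples.

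This matches Theorem 2 up to logarithms when $\eta K\ge1$. When $\eta K<1$, the lower bound is linear in $K$.

**Remark 3.** The dependence on $\delta$ in (1) already fails for zero-mean priors, by a noise-free version of the example of Takeno and Iwazaki (2026a). Take $H=M=1$, two independent standard Gaussian rewards, and $t=\sqrt{2\log(2K)}$. With probability $K^{-O(1)}$, the first reward lies in $[t,t+1]$ and the second exceeds $t+2$. TS begins with the first action with probability $1/2$. It then switches with probability at most $1/(2K)$ per episode. Its regret is therefore at least $K$ with probability $K^{-O(1)}$.

## 6 Conclusion

In deterministic MDPs with GP priors, the worst-case regret of TS is governed by the widths of the kernel, the continuity of Bellman backups and the product $M\delta$. Smooth value functions are unnecessary. With an RBF kernel, the model becomes accurate quickly enough to overcome exponential instability at a cost polynomial in the horizon. With finite smoothness, this is impossible in general.

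**Limitations.** We assume exact sampling and planning. The lower bounds concern $\lambda=0$ and are worst-case over priors with given widths. They use up to four auxiliary input coordinates, and Theorems 3 and 5 use nonzero means. A particular prior, such as a stationary zero-mean LMC, may have smaller regret. For Matérn type with $\nu>1$, we do not determine the base of the exponential in $H$.

## A Proof of Theorem 1

We use two standard facts about a separable, almost surely bounded, centered Gaussian process $Y$ (Adler and Taylor, 2007).

- *Dudley's inequality.* If $\mathcal N(r)$ is the covering number in the canonical pseudometric, then $\mathbb E\sup Y\le C\int_0^{\mathrm{diam}}\sqrt{\log\mathcal N(r)}\,dr$.
- *The Borell–TIS inequality.* Both $\mathbb E\sup Y$ and $v^2=\sup\operatorname{Var}Y$ are finite, and $\Pr(\sup Y>\mathbb E\sup Y+v\sqrt{2x})\le e^{-x}$.

All constants in this proof are absolute. Let $Y_j$ be coordinate $j$ of $g-\mu$, with standard deviation $\sigma_j$. For $i\ge1$, put $r_i=Re^{-i}$ and $\mathcal Z_{ji}=\{z:\sigma_j(z)\le r_i\}$.

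Conditioning reduces the variance of increments. So, in the pseudometric of $Y_j$, the set $\mathcal Z_{ji}$ has diameter at most $2r_i$ and covering numbers at most $(2R/r)^\kappa$. If the set is nonempty, then
$$
\mathbb E\sup_{\mathcal Z_{ji}}Y_j\le C\int_0^{2r_i}\sqrt{\kappa\log(2R/r)}\,dr\le2Cr_i\sqrt{\kappa(i+1)}.
$$
Apply Borell–TIS to $\pm Y_j$ with $x=i+\log(2d/p)$. A union bound shows that, with probability at least $1-p$,
$$
\sup_{\mathcal Z_{ji}}|Y_j|\le Cr_i\sqrt{\kappa i+\log(2d/p)}\quad\text{for all }i,j.
$$
If $\sigma_j(z)=0$, letting $i\to\infty$ gives $Y_j(z)=0$. Otherwise choose $i$ with $r_{i+1}<\sigma_j(z)\le r_i$ to obtain
$$
Y_j(z)^2\le C\sigma_j^2(z)\big(\log(2d/p)+\kappa\log(R/\sigma_j(z))\big).
$$
Write $\sigma^2=\sum_j\sigma_j^2$. The weights $\sigma_j^2/\sigma^2$ have entropy at most $\log d$, so
$$
\sum_j\sigma_j^2\log(R/\sigma_j)\le\sigma^2\log(R\sqrt d/\sigma).
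$$
Summing over $j$ and using $2d\le Rd/\sigma$ completes the proof. ∎

## B Proofs of Lemma 1 and the corollaries

### B.1 Proof of Lemma 1

By Borell–TIS, $\sup|f_R|\le B$ with probability at least $1-p/2$. Part (a) follows because $\Pi$ is 1-Lipschitz.

For (c), we have $|V_h^g|\le HB$. The total variation distance between $N(y,\lambda^2\mathbf I)$ and $N(y',\lambda^2\mathbf I)$ is at most $\|y-y'\|/(2\lambda)$. Hence $J_h^g$ is $(1+HB/\lambda)$-Lipschitz.

For (b), the Hölder seminorm of $f-\mu_0$ is an almost surely finite supremum of countably many centered Gaussians. By Borell–TIS, the seminorm of $f$ is at most $B$ with probability at least $1-p/2$. Let $g$ have seminorm at most $B$. If $J^g_{h+1}$ has modulus $\omega_{h+1}$, then $V^g_{h+1}$ has modulus $\omega_{h+1}\circ\varphi$, because a maximum over actions preserves a common modulus. Thus $J_h^g$ has modulus $r+\omega_{h+1}(\varphi(r))$. Induction from $\omega_H(r)=r$ proves (b). ∎

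### B.2 Proof of Corollary 1

Write $\Gamma=\Gamma_{\bar\lambda}(T)$. If $\eta K<1$, the sum in Theorem 2 is at most $B$ and the claim follows. Otherwise $N\le2\eta K$.

Considering $r\ge R/(eT)$ and $r<R/(eT)$ separately gives $\psi(r)\le\beta(r+R/T)$. Bound the terms with $n<2\Gamma$ by $B$, and the others by Lemma 2(iii). The sum is then at most
$$
2B\Gamma+L\beta\big(4\bar\lambda\sqrt{N\Gamma/H}+NR/T\big).
$$
Multiplying by $CH/\eta$ gives the result. ∎

### B.3 Proof of Corollary 2

For Matérn type, $\psi(w_n)\le C\sqrt\ell\,n^{-\nu/D}$ for $n\le K$, because $\log n\le\ell$. For RBF type, the inequality $\psi(r)\le C\sqrt{\ell r}$ gives $\psi(w_n)\le C\sqrt\ell\exp(-cn^{1/D}\log n)$. Part 1 follows from Theorem 2 and Lemma 1(a).

For part 2, Lemma 1(b) gives $\omega(r)\le HB^{H-1}r$. Since $\ell>2$,
$$
\omega(\psi(w_n))\le\exp\big(CH\log\ell-cn^{1/D}\log n\big).
$$
Let $n_0=\big(C_1H\log\ell/\log(eH)\big)^D$ with $C_1$ large. For $n\ge n_0$ we have $\log n\ge\frac12\log(eH)$, so the exponent is at most $-\frac c2n^{1/D}\log n$. These terms sum to at most a constant. The earlier terms contribute at most $Bn_0$, which proves part 2.

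For part 3 with $\nu>1$, the same modulus gives regret at most $CH^2B^{H-1}\sqrt\ell\,S\le(C'\ell)^{H/2}S$. For $\nu\le1$, take $\alpha<\nu$. Lemma 1(b) gives $\omega(r)\le HB^{H-1}\max\{r,r^{\alpha^{H-1}}\}$. The regret is therefore at most $K^{1-\nu\alpha^{H-1}/D}$ times a constant and a power of $\ell$. Now choose $\alpha$ close enough to $\nu$. ∎

## C Auxiliary proofs

### C.1 Proof of Lemma 2

(i) Dropping the last batch shows that $w_{n+1}\le w_n$. For the second claim, keep the $n$ batches with the largest values, in their original order. Deleting the others can only increase these values, so Definition 1 applies.

(ii) Repeating each point $H$ times shows that $w_n$ is at least the stated supremum. Conversely, keep from each batch one point of largest conditional variance. Deleting the other points only increases variances.

(iii) Fix $n$ batches. Let $\Sigma_i$ be the joint posterior covariance of $f$ on $Z_i$, given observations on the earlier batches with noise level $\bar\lambda$. Then $\operatorname{tr}\Sigma_i\ge H\bar\sigma^2(Z_i\mid Z_1,\dots,Z_{i-1})$. The chain rule for determinants gives
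$$
2\Gamma\ge\sum_{i=1}^n\log\det(\mathbf I+\bar\lambda^{-2}\Sigma_i)\ge\sum_{i=1}^n\log(1+\bar\lambda^{-2}\operatorname{tr}\Sigma_i).
$$
Hence $Hw_n^2/\bar\lambda^2\le e^{2\Gamma/n}-1\le4\Gamma/n$. ∎

### C.2 Proof of Lemma 3

Let $\varrho$ be the spectral probability measure of the kernel, and put $\phi_z(\theta)=e^{\mathrm i\langle\theta,z\rangle}\in L^2(\varrho)$. Define
$$
d_m=\inf_{\dim E\le m}\ \sup_z\operatorname{dist}(\phi_z,E)\le1.
$$
Let $t_1\ge\dots\ge t_n$ be the eigenvalues of the kernel matrix of $z_1,\dots,z_n$. Best rank-$m$ approximation gives $\sum_{j>m}t_j\le nd_m^2$, so $t_j\le(2n/j)d_{\lfloor j/2\rfloor}^2$. The determinant equals $\prod_i\sigma^2(z_i\mid z_1,\dots,z_{i-1})$. Since $n^n/n!\le e^n$,
$$
w_n\le\sqrt{2e}\,\Big(\prod_{j=1}^nd_{\lfloor j/2\rfloor}\Big)^{1/n}.\tag{6}
$$

For the lower bounds, recall that $\sigma(z\mid X)\ge|u(z)|/\|u\|$ for every nonzero $u$ in the reproducing kernel Hilbert space that vanishes on $X$. We apply this on the grid $\{1/q,\dots,1\}^D$. Monotonicity of the widths then covers all $n$.

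**Matérn.** The density of $\varrho$ is comparable to $(1+\|\theta\|^2)^{-\nu-D/2}$. Split the domain into $q^D$ equal cubes and fix an integer $J>\nu$. On a cube with center $z_0$, approximate $\phi_z$ by
$$
\mathbf 1\{\|\theta\|\le q\}\,\phi_{z_0}(\theta)\sum_{j<J}\frac{(\mathrm i\langle\theta,z-z_0\rangle)^j}{j!}.
$$
These functions span a space of dimension at most $(Jq)^D$. The squared error is at most
$$
C\int\min\{1,\|\theta\|/q\}^{2J}\,d\varrho\le Cq^{-2\nu}.
$$
So $d_m\le C(m+1)^{-\nu/D}$, and (6) gives the upper bound.

The reproducing kernel norm is equivalent to the Sobolev norm of order $\nu+D/2$. A fixed smooth bump of height one, rescaled to radius $1/(2q)$, has norm at most $Cq^\nu$. Therefore $w_{q^D}\ge cq^{-\nu}$.

**RBF.** Here $\varrho$ is Gaussian. The Taylor polynomial of $\phi_z$ of degree $q-1$ lies in a space of dimension at most $q^D$. Its squared error is at most $\int\langle\theta,z\rangle^{2q}d\varrho/(q!)^2\le C^q/q!$. So $d_m\le C\exp(-cm^{1/D}\log m)$. The upper bound follows because (6) implies $w_n\le\sqrt{2e\,d_{\lfloor n/4\rfloor}}$.

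In one dimension with lengthscale $l$, the functions $e^{-t^2/(2l^2)}(t/l)^j/\sqrt{j!}$ are orthonormal in the reproducing kernel space. Hence
$$
u_i(t)=e^{-t^2/(2l^2)}\prod_{1\le j\le q,\ j\ne i}(t-j/q)
$$
has norm at most $C^q\sqrt{q!}$. It vanishes at the other grid points, and $|u_i(i/q)|\ge cq^{-q}$. Taking tensor products gives $w_{q^D}\ge\exp(-Cq\log(q+1))$. ∎

## D Proofs of the lower bounds

In Sections D.1–D.3, let $\zeta\sim\mathrm{GP}(0,\mathsf k_0)$, and choose $a_0$ with $\Pr(\sup|\zeta|>a_0)\le0.09$. We may assume $w_n^0>0$. By Lemma 2(ii), there are points $c_1,\dots,c_n$ such that $\zeta(c_i)$ has standard deviation at least $w_n^0/2$ given the earlier values.

### D.1 A prediction lemma

**Lemma 4.** For each $i\le n$, let $\hat\zeta_i$ depend only on $\zeta(c_1),\dots,\zeta(c_{i-1})$ and on randomness independent of $\zeta$. With probability at least $3/4$, we have $\sup|\zeta|\le a_0$, and $|\hat\zeta_i-\zeta(c_i)|>w_n^0/20$ for at least $n/2$ indices.

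*Proof.* The conditional density of $\zeta(c_i)$ is at most $2/(\sqrt{2\pi}\,w_n^0)$. Each prediction is therefore within $w_n^0/20$ with probability at most $0.08$. By Markov's inequality, at least half of them are that close with probability at most $0.16$. A union bound with the event $\sup|\zeta|>a_0$ finishes the proof. ∎

### D.2 Proof of Theorem 3

We use states $(b,c,u,x)$ in a box, and models of the form
$$
f_S(b,c,u,x,a)=\big(0,\ c,\ u+ba,\ F(c,u)\big),\qquad f_R(b,c,u,x,a)=\rho(x).\tag{7}
$$
Only $F$ is random. From the initial state $(1,c,0,0)$, the first action $a$ is stored in $u$, and later actions have no effect. The return is $(H-2)\rho(F(c,a))$ plus a term independent of $a$, where $F$ is clipped to the range of $x$. The episode reveals only $F(c,0)$ and $F(c,a)$.

Two such models differ only in their $x$-output. For $h\le H$, the value $V_h^g$ is $\rho(x)$ plus a function that does not involve $x$. So $(B,\omega)$ is admissible whenever $|\rho|\le B$ and $\rho$ has modulus $\omega$.

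Now take $b\in[0,1]$, $c\in[0,1]^D$, $u,a\in[-a_0,a_0]$ and $|x|\le w_1^0$. Set
$$
F(c,u)=u-\zeta(c),\qquad\rho(x)=-\bar\omega(|x|).
$$
The widths are exactly $w_n^0$. Start episode $i\le n$ at $(1,c_i,0,0)$, and choose later initial states arbitrarily. Lemma 4 applies to the first actions of these episodes.

On the event of that lemma, the action $\zeta(c_i)$ is available and optimal. At least $n/2$ episodes then have regret at least
$$
(H-2)\,\bar\omega(w_n^0/20)\ge(H-2)\,\bar\omega(w_n^0)/20.
$$
All other episodes have nonnegative regret. ∎

### D.3 Proof of Theorem 4

Let $\xi\sim N(0,1)$ be independent of $\zeta$. Take states $(b,c,x)\in[0,1]\times[0,1]^D\times[-1,1]$ and actions in $[-a_0,a_0]$. Set
$$
f_R=\xi(2-|x|^\alpha),\qquad f_S=\big(0,\ 0,\ b(\xi a-\zeta(c))+\xi|x|^\alpha\big).
$$
This is linear in $(\xi,\zeta)$, so it is a zero-mean GP. It satisfies Assumption 1 and has the stated path regularity.

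Any observation reveals $\xi$ through the reward. After that, an input with $b=0$ has zero variance. An input with $b>0$ reveals $\zeta(c)$ and has variance at most that of $\zeta(c)$. Hence $w_{n+1}\le w_n^0$.

Start episode $i\le n$ at $(1,c_i,0)$, and let $a_i$ be its first action. Condition on a value $\xi\ge2$, and apply Lemma 4 with $\hat\zeta_i=\xi a_i$. The resulting event has overall probability at least $\frac34\Pr(\xi\ge2)>1/100$.

On this event, the action $\zeta(c_i)/\xi$ is available. It keeps $x=0$ and earns the largest possible reward at every step. The regret of the episode is therefore $\sum_{h=2}^H\xi|x_h|^\alpha$. In at least $n/2$ episodes, $|x_2|\ge\min\{1,w_n^0/20\}$. For $h\ge2$, both $\xi|x_h|^\alpha$ and $|x_{h+1}|$ are at least $\chi(|x_h|)$. This proves the general bound.

For the first two consequences, take $\alpha=1$. If $w_n^0\ge20\cdot2^{-H/2}$, at least $H/2-1$ terms of the sum equal one. By Lemma 3, for large $H$ this holds when $n\le c(H/\log H)^D$ for the RBF kernel, and when $n\le c2^{DH/(2\nu)}$ for the Matérn kernel.

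For the third, take $\alpha=\nu$ and $n=K$. Then use $w_K^0\ge cK^{-\nu/D}$ and $\chi^{\circ(H-1)}(r)\ge r^{\nu^{H-1}}$ for $r\le1$. ∎

### D.4 Proof of Theorem 5

Let $\xi_1,\dots,\xi_n$ be independent standard Gaussians. Put $q=100\delta/n$, and choose $t$ with $\Pr(\xi_1\ge t)=q$. Then $1\le t\le\sqrt{2\log(n/\delta)}$.

Use (7) without the coordinate $c$, with actions $\{0,\dots,n\}$, $u\in[0,n]$ and $|x|\le w$. Every episode starts at $(1,0,0)$. Let $F$ be piecewise linear, with $F(0)=0$ and $F(i)=w(\xi_i-t)$. Take $\rho(x)=\frac12\operatorname{sign}(x)\bar\omega(|x|)$, which has modulus $\omega$.

The kernel has rank $n$ and variance at most $w^2$, with independent values of variance $w^2$ at $1,\dots,n$. So its widths are as stated. Assumption 1 holds with $\kappa=1$ and $R=O(nw)$.

Let $A_i$ be the event that $\xi_i\ge t+1/t$ and $\xi_j<t$ for all $j\ne i$. These events are disjoint. The Gaussian hazard rate at $x>0$ is at most $x+1/x$, so $\Pr(\xi_i\ge t+1/t)\ge e^{-3}q$. Since $nq\le0.1$, we obtain $\Pr(A_i)\ge0.9e^{-3}q$.

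Action $i$ can be a greedy first action only in a sample whose $i$th Gaussian coordinate is at least $t$. Until $i$ has been played first, that coordinate is a fresh standard Gaussian in every sample. Put
$$
K_0=\min\Big\{K,\Big\lfloor\frac1{2Mq}\Big\rfloor\Big\}\ge\min\Big\{K,\frac n{400M\delta}\Big\}.
$$
Conditionally on $f$, with probability at least $1/2$ none of the first $K_0$ episodes begins with $i$. On $A_i$, each of these episodes then has regret at least
$$
\tfrac12(H-2)\,\bar\omega(w/t)\ge\frac{(H-2)\,\bar\omega(w)}{2t}.
$$
Summing over $i$, this happens with probability at least $0.45e^{-3}nq>2\delta$. ∎

## E Discussion of regularized and inflated sampling

Two common changes to the sampling law destroy the guarantee, even at constant confidence.

**Proposition 1.** For every $K\ge2$, there is a prior with $\lambda=0$, $H=2$ and $\Gamma_1(T)=O(\log^2T)$ that has an admissible pair $(B,\,r\mapsto Lr)$ with absolute constants $B,L$. On this prior, single-sample RL-GPS has regret at least $(K-1)/100$ with probability at least $1/2$ under either of the following changes:

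- **(a)** it uses the posterior formulas for noise level one on the exact data;
- **(b)** it multiplies the posterior covariance by prescribed factors $v_k\ge2$.

*Proof.* Let $m=\lceil C\log K\rceil$ and $\theta\sim N(0,\mathbf I_m)$. States are $(b,u,x)$ with $b,u\in[0,1]$ and $\|x\|\le2\sqrt m$. The actions are $0$ and $1$, and every episode starts at $(1,0,0)$. Set
$$
f_S=(0,\ ba,\ ba\theta),\qquad f_R=u\Big(\tfrac1{64}-\big(\|x\|^2/m-1\big)^2\Big).
$$
The reward and its gradient are bounded by absolute constants, and $\Gamma_1(T)\le\frac m2\log(1+T)$. The first action $0$ has value zero. The first action $1$ is optimal only if $|\|\theta\|^2/m-1|\le1/8$.

Let $\gamma_k\sim N(0,\mathbf I_m)$ be the sampling randomness of episode $k$. For large $C$, chi-square concentration and a union bound show that, with probability at least $1/2$, for all $k\le K$,
$$
\Big|\frac{\|\theta\|^2}m-1\Big|\le\frac1{16},\qquad\Big\|\frac\theta2+\frac{\gamma_k}{\sqrt2}\Big\|^2<\frac{7m}8,\qquad2\|\gamma_k\|^2>\frac{9m}8.
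$$
Here the vector in the middle has covariance $\frac34\mathbf I_m$.

On this event, action $1$ is better by at least $3/256>1/100$. Under (a), once action $1$ has been played first, the sampled parameter is $\theta/2+\gamma_k/\sqrt2$, so it is never played first again. Under (b), the sampled parameter is $\sqrt{v_k}\,\gamma_k$, so it is never played first at all. ∎
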